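# Sharp Sobolev Continuity of Lyapunov Operators for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning Lyapunov functions across a family of nonlinear systems rests on the continuity of the operator that sends a vector field and a dissipation function to the solution of the Lyapunov PDE. Mukherjee, Fitzsimmons, Del Rey Fernández, and Liu proved this continuity for the uniform norm on the output. In this paper, we obtain continuity in the full $C^1$ norm under the same hypotheses. We then determine exactly when the operator is continuous from $H^s\times H^r$ to $H^\sigma$, for all real $s>n/2+1$, $r>n/2+2$, and $\sigma\ge0$. The criterion is explicit and depends on the system only through the real parts of the eigenvalues at the equilibrium. In particular, continuity holds for all exponentially stable systems in dimension $n\ge2$ if and only if $\sigma\le\min\{s-\frac{n-2}{2},\,r-\frac{n-1}{2}\}$. As an application, a single Fourier Neural Operator yields valid Lyapunov functions for a whole compact family of systems.

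## I. INTRODUCTION

A basic task in nonlinear control is to certify stability by a Lyapunov function [8]. For an exponentially stable system $\dot x=f(x)$, such a function solves the partial differential equation (PDE) $\nabla V\cdot f=-\omega$ and can be approximated by a neural network [11]. To treat many systems at once, Mukherjee, Fitzsimmons, Del Rey Fernández, and Liu [14] proposed learning the map $(f,\omega)\mapsto V$ with a Fourier Neural Operator (FNO). Their main result [14, Theorem 3] is that this map is continuous from $C^1\times C^2$ to the uniform norm, on suitable compact subsets of the domain of attraction.

The uniform norm leaves two questions open. First, a function uniformly close to $V$ need not decrease along trajectories, as emphasized in [7]. Second, the FNO universality theorem [9] asks for continuity into a Sobolev space $H^\sigma$, and the uniform norm verifies this only for $\sigma=0$.

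Related regularity questions have been studied for a fixed system. Near a stable equilibrium, linear equations along the flow are solved in $C^k$ and Hölder spaces in the construction of Koopman eigenfunctions [3], [10]. For smooth flows, the radial estimates of Melrose [12] (see [4, Appendix E]) give Sobolev bounds above a threshold order, which involves the Jacobian of the flow [5, Appendix B]. Our lossless case has a threshold of this kind. To our knowledge, neither the exact loss below the threshold nor the dependence on a vector field of Sobolev regularity has been determined for the Lyapunov PDE.

In this paper, we answer both questions. We first strengthen [14, Theorem 3] to the $C^1$ norm by an elementary argument. Our main contribution is a necessary and sufficient condition for Sobolev continuity, including all endpoint cases. It shows that the Lyapunov function of a stiff system can be less regular than both inputs, and it gives the exact loss. We finally deduce an approximation theorem for valid certificates and evaluate the criterion on the benchmark systems of [14].

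## II. Problem Formulation

We study $\dot x=f(x)$ in $\mathbb R^n$, $n\ge2$, with flow $\phi_f(t,x)$.

### A. Admissible dynamics and dissipation functions

As in [14], let $\mathcal F_{st}$ consist of the $C^1$ vector fields with $f(0)=0$ and $Df(0)$ Hurwitz. Let $\mathcal W_{>0}$ consist of the $C^2$ functions with $\omega(0)=0$, $\nabla\omega(0)=0$, and $\nabla^2\omega\succ0$. The *decay rates*
$$0<\lambda_1\le\lambda_2\le\dots\le\lambda_n$$
of $f$ are the negatives of the real parts of the eigenvalues of $Df(0)$, counted with multiplicity. We write $\Lambda=\operatorname{diag}(\lambda_i)$.

Let $\Omega\ni0$ be a bounded open set with smooth boundary. We call $J=\overline\Omega$ a *trapping region* for $f$ if $J$ lies in the domain of attraction $DOA(f)$ and $f$ points strictly inward on $\partial\Omega$. Every compact $K\subset DOA(f)$ lies in a trapping region: take a large sublevel set of a smooth strict Lyapunov function that is proper on $DOA(f)$, which exists by [8, Theorem 4.17].

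Fix $J$. Let $\mathcal A$ be the set of restrictions to $J$ of the pairs $(f,\omega)\in\mathcal F_{st}\times\mathcal W_{>0}$ for which $J$ is a trapping region.

### B. Integral representation and the Lyapunov solution operator

If $W\in C^1(J)$ and $W(0)=0$, then integration along trajectories gives
$$\nabla W\cdot f=-F\quad\Longrightarrow\quad W(x)=R_fF(x):=\int_0^\infty F(\phi_f(t,x))\,dt. \tag{1}$$
For $(f,\omega)\in\mathcal A$, the function $V_{f,\omega}=R_f\omega$ is the unique $C^1$ solution of $\nabla V\cdot f=-\omega$, $V(0)=0$ [11], [14]. The *Lyapunov solution operator* is $\mathcal G(f,\omega)=V_{f,\omega}$. On functions vanishing at the origin we also use
$$\|W\|_*=\sup_{x\in J\setminus\{0\}}|\nabla W(x)|/|x|,$$
which dominates the $C^1(J)$ norm up to a constant.

### C. Sobolev regularity of the data

Throughout, $s>n/2+1$ and $r>n/2+2$ are real numbers, as in [14]. Put
$$\mathcal A^{s,r}=\mathcal A\cap\big(H^s(\Omega;\mathbb R^n)\times H^r(\Omega)\big).$$
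Functions on $\Omega$ are extended to $\mathbb R^n$ by one linear operator that is bounded on every $H^q$, $q\ge0$, and every $C^m$, and whose values are supported in a fixed ball. Together with Lemma 1 below, this shows that $\mathcal A^{s,r}$ is open in the closed subspace defined by $f(0)=0$, $\omega(0)=0$, $\nabla\omega(0)=0$.

Fix a smooth radial $\chi$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $P_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$, and put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Besides Sobolev embedding, interpolation, and Bernstein's inequalities, we use the following facts. The first two are standard Littlewood–Paley theory [1] and hold on $\Omega$ by extension.

**(S1)** For $q\ge0$, $\|uv\|_{H^q}\lesssim\|u\|_\infty\|v\|_{H^q}+\|v\|_\infty\|u\|_{H^q}$. For $q>n/2$, multiplication $H^q\times H^\tau\to H^\tau$ is bounded if $0\le\tau\le q$. On a bounded smooth domain, an element of the algebra $H^q$ that is bounded away from zero is invertible.

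**(S2)** Let $0<\tau<m$ with $m$ an integer. If $\|w_k\|_{L^2}+2^{-km}\|w_k\|_{H^m}\le2^{-k\tau}c_k$ for $k\ge0$, then $\|\sum_kw_k\|_{H^\tau}\lesssim\|(c_k)\|_{\ell^2}$.

**(S3)** On $\mathbb R^n$, the map $(g,t)\mapsto\phi_g(t,\cdot)-\mathrm{id}$ is continuous from $H^s\times[0,\infty)$ to $H^s$. For $0\le q\le s$, the map $(u,g,t)\mapsto u\circ\phi_g(t,\cdot)$ is continuous from $H^q\times H^s\times[0,\infty)$ to $H^q$. See [2, Lemma 2.2 and Theorem 4.4] and [6].

## III. Sharp Continuity and Universality of the Lyapunov Solution Operator

This section contains the main theorem and its proof. We start from the approximation result that motivates it.

### A. FNO universality theorem

**Theorem 1** ([9, Theorem 9]). *Let $J\subset(-\pi,\pi)^n$ and $q,\sigma\ge0$. Let $\mathcal T:H^q(\Omega;\mathbb R^{n+1})\to H^\sigma(\Omega)$ be continuous, and let $\mathcal K$ be a compact set of inputs. There is a bounded linear periodic extension $\mathcal E$ such that, for every $\varepsilon>0$, some FNO $\mathcal N$ satisfies*
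$$\sup_{a\in\mathcal K}\|\mathcal T(a)-\mathcal N(\mathcal Ea)|_\Omega\|_{H^\sigma}\le\varepsilon.$$

Here the activation is smooth, Lipschitz, and not a polynomial. The theorem applies to any continuous $H^\sigma$-valued map on a compact set $\mathcal K\subset\mathcal A^{s,r}$. Indeed, the topology of $\mathcal K$ agrees with that of $H^{\min\{s,r\}}$, and the map extends to that space by Dugundji's extension theorem.

### B. Regularity exponents of the Lyapunov PDE

Given an output order $\sigma\ge0$ and an input order $q\in\{s,r\}$, define
$$\Gamma_q(\nu)=\sigma(\nu-\lambda_1)-q\nu+\frac12\sum_{i=1}^n\min\{\lambda_i,\nu\},\qquad\gamma_q=\max_{1\le k\le n}\Gamma_q(\lambda_k). \tag{2}$$
The function $\Gamma_q$ is piecewise linear, has slope $\sigma-q$ beyond $\lambda_n$, and satisfies $\Gamma_q(\lambda_1)=(n/2-q)\lambda_1<0$. If $\sigma\le q$, then $\gamma_q$ is its maximum on $[\lambda_1,\infty)$.

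### C. Main continuity result

**Theorem 2** (Sharp continuity of the Lyapunov solution operator).

*(a) The operator $\mathcal G$ is continuous from $\mathcal A$, with the $C^1(J)\times C^2(J)$ norm, to the norm $\|\cdot\|_*$, and hence to $C^1(J)$. For $(g,\psi)$ near $(f,\omega)$ and $x\in J$,*
$$|V_{g,\psi}(x)-V_{f,\omega}(x)|\le C\big(\|g-f\|_{C^1(J)}+\|\psi-\omega\|_{C^2(J)}\big)|x|^2.$$

*(b) Let $(f,\omega)\in\mathcal A^{s,r}$ and $\sigma\ge0$. If*
$$\sigma\le\min\{s,r\},\qquad\gamma_r<0,\qquad\gamma_s<\lambda_2, \tag{3}$$
*then $\mathcal G$ maps a neighborhood of $(f,\omega)$ in $\mathcal A^{s,r}$ continuously into $H^\sigma(\Omega)$.*

*(c) If (3) fails, then every neighborhood of $(f,\omega)$ in $\mathcal A^{s,r}$ contains a pair $(g,\psi)$ with $V_{g,\psi}\notin H^\sigma(\Omega)$.*

**Remark 1.** Part (a) contains [14, Theorem 3]. For $s=r=\sigma$, condition (3) reduces to $|\operatorname{tr}Df(0)|<2r\lambda_1$. In general, estimating the integrand of (1) at each time gives only the sufficient condition with $\gamma_s<\lambda_1$. The sharp constant $\lambda_2$ comes from a cancellation along trajectories.

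**Corollary 1** (Exact loss of derivatives). *Let*
$$\sigma_0=\min\Big\{s-\frac{n-2}2,\ r-\frac{n-1}2\Big\}.$$
*For every $J$, the operator $\mathcal G:\mathcal A^{s,r}\to H^{\sigma_0}(\Omega)$ is continuous. If $\sigma>\sigma_0$ and $J$ is the closed unit ball, then $V_{f,\omega}\notin H^\sigma(\Omega)$ for some $(f,\omega)\in\mathcal A^{s,r}$.*

**Corollary 2** (Universality and certificates). *Let $J\subset(-\pi,\pi)^n$, and let $\mathcal K\subset\mathcal A^{s,r}$ be compact.*

*(i) If (3) holds on $\mathcal K$, in particular if $\sigma\le\sigma_0$, then FNOs approximate $\mathcal G$ in $H^\sigma(\Omega)$ uniformly on $\mathcal K$.*

*(ii) For every $\varepsilon\in(0,1)$ there is an FNO with the following property. For each $(f,\omega)\in\mathcal K$, let $\hat V$ be its output minus the first-order Taylor polynomial of that output at $0$. Then*
$$|\nabla\hat V\cdot f+\omega|\le\varepsilon\omega,\qquad|\hat V-V_{f,\omega}|\le\varepsilon V_{f,\omega}\qquad\text{on }J.$$
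*In particular, $\hat V$ is a strict Lyapunov function for $f$ on all of $J$.*

We prove Theorem 2 through five lemmas. The first controls how the flow contracts lengths, areas, and volumes. The next two turn this into Sobolev bounds for pullbacks of differential forms. The fourth divides the dissipation function by the vector field, which exposes the cancellation. The fifth constructs the perturbations that show sharpness.

Below, $\phi_t=\phi_g(t,\cdot)$ denotes the flow of a field $g$ near $f$. The rates $\lambda_i$ are those of $f$.

### D. Robust contraction of lengths, areas, and volumes

Write $\wedge^2Y$ for the matrix of $2\times2$ minors of $Y$.

**Lemma 1** (Robust contraction). *Let $J$ be a trapping region for $f\in\mathcal F_{st}$, and let $0<\epsilon<\lambda_1$. Put*
$$\ell(t)=e^{-(\lambda_1-\epsilon)t},\qquad L(t)=e^{-(\lambda_1+\lambda_2-2\epsilon)t}.$$
*Every $C^1$ field $g$ with $g(0)=0$ that is close enough to $f$ in $C^1(J)$ belongs to $\mathcal F_{st}$ and has $J$ as a trapping region. Uniformly in such $g$, in $x\in J$, and in $t\ge0$,*
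$$|\phi_t(x)|\lesssim\ell(t)|x|,\qquad|D\phi_t(x)|\lesssim\ell(t),\qquad|\wedge^2D\phi_t(x)|\lesssim L(t). \tag{4}$$
*Moreover, for every ball $B_\rho$ of radius $\rho$, with any center,*
$$\operatorname{vol}\{x\in J:\phi_t(x)\in B_\rho\}\lesssim e^{n\epsilon t}\prod_{i=1}^n\min\{1,\rho e^{\lambda_it}\}. \tag{5}$$

*Proof.* Choose $\eta>0$ with $2\eta$ smaller than $\epsilon$ and than every nonzero gap $\lambda_{k+1}-\lambda_k$. By the real Jordan form, there are linear coordinates in which $\|Df(0)+\Lambda-S\|<\eta$, where $S$ is skew-symmetric and commutes with $\Lambda$. On a small closed ball $B_0\subset\Omega$ centered at $0$, all $g$ near $f$ then satisfy
$$Dg=-\Lambda+S+E,\qquad\|E\|\le\eta.$$
Thus $B_0$ is positively invariant. In $B_0$, lengths decay at rate at least $\lambda_1-\eta$ and areas at rate at least $\lambda_1+\lambda_2-2\eta$. This proves (4) on $B_0$.

Fields $g$ near $f$ point inward on $\partial\Omega$. By compactness and continuous dependence, there is one $T$ with $\phi_T(J)\subset B_0$ for all of them. For $t\le T$, the map $\phi_t$ is injective, and $D\phi_t$ and its inverse are uniformly bounded. Hence $J$ is a trapping region, (4) holds on $J$, and it suffices to prove (5) with $B_0$ in place of $J$.

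Fix $t$, and let $k$ be the number of indices with $\rho e^{\lambda_it}<1$. The case $k=0$ is trivial. Otherwise, $k=n$ or $\lambda_k<\lambda_{k+1}$. Split vectors as $\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^{n-k}$.

Both tangent vectors and differences of trajectories in $B_0$ solve equations $\dot\xi=(-\Lambda+S+E(t))\xi$ with $\|E(t)\|\le\eta$. These equations preserve the cone $|\xi''|\le|\xi'|$. This is vacuous for $k=n$, and for $k<n$, at a nonzero boundary point,
$$\tfrac12\tfrac d{dt}\big(|\xi'|^2-|\xi''|^2\big)\ge(\lambda_{k+1}-\lambda_k-2\eta)|\xi'|^2>0.$$
Consequently, for fixed $x''$, the map $x'\mapsto\phi_t(x',x'')'$ is injective. Its Jacobian matrix $X$ solves $\dot X=(-\Lambda'+S'+E')X$, where $\Lambda',S'$ are the leading blocks and $\|E'\|\le\sqrt2\,\eta$ by the cone property. Liouville's formula gives
$$|\det X|\ge e^{-(\lambda_1+\dots+\lambda_k+k\epsilon)t}.$$
Changing variables in $x'$ and integrating in $x''$ bounds the volume by $C\rho^ke^{(\lambda_1+\dots+\lambda_k+k\epsilon)t}$. This implies (5). ∎

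### E. Composition with a contracting map

The next proof adapts Meyer's telescoping argument [13]. The volume bound (5) takes the place of a bound on the inverse map.

**Lemma 2** (Composition). *Let $\tau>0$, $q>n/2$, and $0<\ell\le1$. Let $\Phi\in H^{\tau+1}(\Omega;\mathbb R^n)$ satisfy $\|\Phi\|_{C^1(J)}\le C_0\ell$. Suppose that the preimage under $\Phi$ of each ball of radius $\rho$ has volume at most $\mu(\rho)$. For $u\in H^q(\mathbb R^n)$, put*
$$o=\sup_{|y-y'|\le\ell}|u(y)-u(y')|,\qquad\Theta=\sup_{0<\rho\le\ell}(\ell/\rho)^\tau\rho^{q-n/2}\mu(\rho)^{1/2}.$$
*Then, with a constant depending only on $\Omega,\tau,q,C_0$,*
$$\|u\circ\Phi-u(0)\|_{H^\tau(\Omega)}\lesssim o\,\big(1+\ell^{-1}\|\Phi\|_{H^{\tau+1}}\big)+\Theta\|u\|_{H^q}.$$

*Proof.* Extend $\Psi=\Phi/\ell$ to $\mathbb R^n$. Put $v=u(\ell\,\cdot)$, $\Psi_k=P_k\Psi$, and $v_k=P_kv$. Since $\Psi$ is bounded in $C^1$ and $|v(y)-v(y')|\le o\,(1+|y-y'|)$, we have for $m\ge1$
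$$\|\Psi-\Psi_k\|_\infty\lesssim2^{-k},\qquad\|D^m\Psi_k\|_\infty\lesssim2^{k(m-1)},\qquad\|D^mv_k\|_\infty\lesssim o\,2^{km}.$$
For smooth $F$, the chain rule therefore gives
$$|D^m(F\circ\Psi_k)|\lesssim\sum_{i\le m}2^{k(m-i)}|D^iF|\circ\Psi_k. \tag{6}$$
The same holds with $\Psi_{k-1}+\theta\Delta_k\Psi$, $0\le\theta\le1$, in place of $\Psi_k$.

As $v_k\circ\Psi_k\to v\circ\Psi$ uniformly,
$$u\circ\Phi=v_0\circ\Psi_0+\sum_{k\ge1}b_k\cdot\Delta_k\Psi+\sum_{k\ge1}(\Delta_kv)\circ\Psi_k,$$
where $b_k=\int_0^1\nabla v_{k-1}(\Psi_{k-1}+\theta\Delta_k\Psi)\,d\theta$. Each $C^m$ norm of $v_0\circ\Psi_0-u(0)$ is $\lesssim o$. By (6), $\|D^mb_k\|_\infty\lesssim o\,2^{k(m+1)}$, so
$$\|b_k\cdot\Delta_k\Psi\|_{H^m}\lesssim o\,2^{k(m+1)}\|\Delta_k\Psi\|_{L^2}\qquad(m\ge0).$$
By (S2), the first series has $H^\tau$ norm $\lesssim o\,\|\Psi\|_{H^{\tau+1}}$.

For the second series, put $\rho=2^{-k}\ell$ and tile $\mathbb R^n$ by cubes $Q$ of side $2^{-k}$. Since $\|\Psi-\Psi_k\|_\infty\lesssim2^{-k}$, each set $\Omega\cap\Psi_k^{-1}(Q)$ has volume $\lesssim\mu(\rho)$. If $F$ has spectrum in $\{|\xi|\le2^{k+1}\}$, then the rescaled Sobolev embedding on each cube and Bernstein's inequality give $\sum_Q\sup_Q|F|^2\lesssim2^{kn}\|F\|_{L^2}^2$. Hence
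$$\|F\circ\Psi_k\|_{L^2(\Omega)}\lesssim2^{kn/2}\mu(\rho)^{1/2}\|F\|_{L^2}.$$
By scaling, $\|\Delta_kv\|_{L^2}\le c_k2^{-kq}\ell^{q-n/2}\|u\|_{H^q}$ for $k\ge1$, with $\|(c_k)\|_{\ell^2}\lesssim1$. Using (6), we obtain
$$\|(\Delta_kv)\circ\Psi_k\|_{H^m(\Omega)}\lesssim c_k2^{km}\rho^{q-n/2}\mu(\rho)^{1/2}\|u\|_{H^q}\le c_k2^{k(m-\tau)}\Theta\|u\|_{H^q}.$$
A second application of (S2) finishes the proof. ∎

### F. Uniform Sobolev bounds along the flow

We write $a\preceq b$ if, for every $\epsilon>0$, the bound $a\le C_\epsilon e^{\epsilon t}b$ holds for all $t\ge0$ and all data in a neighborhood of $(f,\omega)$ in $\mathcal A^{s,r}$. The neighborhood may depend on $\epsilon$.

**Lemma 3** (Pullback estimate). *Let $(f,\omega)\in\mathcal A^{s,r}$ and $1<\sigma\le\min\{s,r\}$. Put $\beta=\max\{0,\gamma_s+\lambda_1\}$. For $p\in\{1,2\}$ and $q\in\{s,r\}$, uniformly over $p$-forms $\vartheta$ with coefficients in $H^{q-1}(\Omega)$,*
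$$\|\phi_t^*\vartheta\|_{H^{\sigma-1}}\preceq e^{-(p-1)\lambda_2t}\Big(e^{(\beta-\lambda_1)t}\|\vartheta\|_\infty+e^{\gamma_qt}\|\vartheta\|_{H^{q-1}}\Big). \tag{7}$$

*Proof.* Fix a small $\epsilon$. Apply Lemma 2 with $\Phi=\phi_t$, $\ell=\ell(t)$, $\tau=\sigma-1$, input order $q-1$, and $\mu$ given by (5). Call the resulting constant $\Theta_q(t)$. The substitution $\rho=e^{-\nu t}$, $\nu\ge\lambda_1-\epsilon$, turns the quantity under the supremum into a constant times $e^{(\Gamma_q(\nu)+\lambda_1+O(\epsilon))t}$. Hence
$$\Theta_q(t)\lesssim e^{(\gamma_q+\lambda_1+c\epsilon)t},\qquad c=c(n,s,r).$$

Put $A=Dg(0)$, $Y=D\phi_t$, and $H=Dg\circ\phi_t-A$. The function
$$y(t)=1+\ell(t)^{-1}\|Y\|_{H^{\sigma-1}}$$
is finite and continuous by (S3). Since $s-1>n/2$, the matrices $Dg$ are uniformly Hölder continuous with some exponent $\delta>0$. Lemmas 1 and 2 give
$$\|H\|_\infty\lesssim\ell^\delta,\qquad\|H\|_{H^{\sigma-1}}\lesssim\ell^\delta y+\Theta_s.$$
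We have $\dot Y=AY+HY$, and $|e^{tA}|=|D\phi_t(0)|\lesssim\ell(t)$. Duhamel's formula and (S1) yield
$$y(t)\lesssim1+\int_0^t(\ell^\delta y+\Theta_s)\,dt'.$$
As $\ell^\delta$ is integrable, Grönwall's inequality gives
$$y(t)+\|H\|_{H^{\sigma-1}}\lesssim e^{(\beta+c\epsilon)t}.$$

The matrix $M=\wedge^2Y$ solves $\dot M=A^{[2]}M+H^{[2]}M$, where $A^{[2]}(v\wedge w)=Av\wedge w+v\wedge Aw$. By (4), both $\|M\|_\infty$ and $|e^{tA^{[2]}}|$ are $\lesssim L(t)$. Thus $z=L^{-1}\|M\|_{H^{\sigma-1}}$ satisfies
$$z(t)\lesssim1+\int_0^t\big(\ell^\delta z+\|H\|_{H^{\sigma-1}}\big)\,dt',$$
and so $z(t)\lesssim e^{(\beta+c\epsilon)t}$.

For a coefficient $u$ of $\vartheta$, Lemma 2 gives
$$\|u\circ\phi_t\|_{H^{\sigma-1}}\lesssim y\|u\|_\infty+\Theta_q\|u\|_{H^{q-1}}.$$
The coefficients of $\phi_t^*\vartheta$ are sums of products of such functions with entries of $Y$ if $p=1$, or of $M$ if $p=2$. Now (S1) gives (7), since $\epsilon$ was arbitrary. ∎

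### G. Division by the vector field

By (7), two-forms gain a factor $e^{-\lambda_2t}$ over one-forms. To use this gain, we write each frequency block of $\psi$ as a one-form evaluated on $g$. We identify one-forms with their coefficient vectors and put
$$\psi_j(x)=\Delta_j\psi(x)-\Delta_j\psi(0)-x\cdot\nabla\Delta_j\psi(0).$$

**Lemma 4** (Division). *For $(g,\psi)$ near $(f,\omega)$ in $\mathcal A^{s,r}$ and $j\ge0$, there are one-forms $\alpha_j=\alpha_j'+\alpha_j''$ with $\alpha_j\cdot g=\psi_j$ on $J$ such that, uniformly in $j$ and $(g,\psi)$,*
$$\|\alpha_j'\|_{C^m}+\|\alpha_j''\|_{C^m}+\|\alpha_j'\|_{H^{r-1+m}}+\|\alpha_j''\|_{H^{s-1+m}}\lesssim2^{j(m-1)},\qquad m=0,1. \tag{8}$$
*The forms $\alpha_j'\in H^r(\Omega)$ and $\alpha_j''\in H^s(\Omega)$ depend continuously on $(g,\psi)$.*

*Proof.* **Step 1: dividing $g$ by $x$.** Let $\zeta(x)=(1-\chi(x))x/|x|^2$. For $w\in L^2$ with spectrum in $\{|\xi|\le2\}$, define
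$$\mathcal Dw(x)=\chi(x)\int_0^1\nabla w(\theta x)\,d\theta+(w(x)-w(0))\zeta(x),$$
so that $x\cdot\mathcal Dw=w-w(0)$. Let $\mathcal X$ be the identity or one of the operators $x_k\partial_l$. All derivatives of $x_k\zeta$ are bounded. Also $|D^m\mathcal X\zeta|\lesssim(1+|x|)^{-1-m}$, which is square integrable for $m\ge m_0:=\lfloor n/2\rfloor$. By Bernstein's inequalities,
$$\|\mathcal X\mathcal Dw\|_\infty+\|D^m\mathcal X\mathcal Dw\|_{L^2}\lesssim\|w\|_{L^2}\qquad(m\ge m_0).$$

Let $u$ be a component of $g$. Take $w=(\Delta_ju)(2^{-j}\cdot)$ and set $h_j(x)=2^j(\mathcal Dw)(2^jx)$. Since $\mathcal X$ commutes with dilations,
$$\|\mathcal Xh_j\|_\infty\lesssim2^{j(1+n/2)}\|\Delta_ju\|_{L^2},\qquad\|D^m\mathcal Xh_j\|_{L^2}\lesssim2^{j(1+m)}\|\Delta_ju\|_{L^2}.$$
Thus $\sum_j\mathcal Xh_j$ converges uniformly. By (S2), its derivatives of order $m_0$ lie in $H^{s-1-m_0}$. Moreover, $x\cdot\sum_jh_j=u$, because $u(0)=0$.

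Doing this for each component gives a matrix function $G_g$ with $G_g(x)x=g(x)$. The maps $g\mapsto\mathcal XG_g$ are bounded and linear from $H^s$ to $H^{s-1}(\Omega)$.

**Step 2: dividing $x$ by $g$.** Continuity of $G_g$ forces $G_g(0)=Dg(0)$. So $G_g$ is invertible on a fixed small closed ball about $0$, for all $g$ near $f$. On that ball, (S1) shows that $G_g^{-1}$ and
$$x_k\partial_lG_g^{-1}=-G_g^{-1}(x_k\partial_lG_g)G_g^{-1}$$
lie in $H^{s-1}$. Choose a cutoff $\chi_1$ supported inside the ball and equal to $1$ near $0$. Since $g$ has no other zero in $J$, we may define
$$B=\chi_1G_g^{-1}+(1-\chi_1)\,x\,g^T/|g|^2.$$
Then $Bg=x$ on $J$. Extend the first term by zero and the second as an $H^s$ function. We obtain
$$B\in H^{s-1}(\mathbb R^n),\qquad x_kB\in H^s(\mathbb R^n), \tag{9}$$
with continuous and locally bounded dependence on $g$.

**Step 3: the forms.** Put
$$a_j(x)=\int_0^1\nabla\psi_j(\theta x)\,d\theta=b_j(x)x,\qquad b_j(x)=\int_0^1(1-\theta)\nabla^2\psi_j(\theta x)\,d\theta,$$
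and define
$$\alpha_j'=(P_jB)^Ta_j,\qquad\alpha_j''=(B-P_jB)^Ta_j.$$
Then $\alpha_j\cdot g=a_j\cdot x=\psi_j$. Bernstein's inequalities and $r>n/2+2$ give
$$\|D^ma_j\|_\infty\lesssim2^{j(m+1+n/2-r)}\le2^{j(m-1)},\qquad\|D^mb_j\|_\infty+\|D^mP_jB\|_\infty\lesssim2^{jm}.$$
This proves the $C^0$ and $C^1$ bounds for $\alpha_j'$ and the $C^0$ bound for $\alpha_j''$.

For integers $m\ge n/2$, Minkowski's inequality gives
$$\|D^ma_j\|_{L^2}\le\int_0^1\theta^{m-n/2}\,d\theta\;\|D^{m+1}\Delta_j\psi\|_{L^2}\lesssim2^{j(m+1-r)}.$$
Combining this with the bound on $\|a_j\|_\infty$ and interpolating, we get $\|a_j\|_{H^q(\Omega)}\lesssim2^{j(q+1-r)}$ for $q=r-1,r$. Also $\|P_jB\|_{H^q}\lesssim2^{j(q-n/2)}$, since $B\in H^{n/2}$. By (S1), $\|\alpha_j'\|_{H^q}\lesssim2^{j(q+1-r)}$, as required.

The entries of $\alpha_j''$ are sums of products of an entry of $b_j$ with an entry $w$ of
$$x_k(B-P_jB)=(1-P_j)(x_kB)-[x_k,P_j]B.$$
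The commutator is a Fourier multiplier of size $O(2^{-j})$ supported where $|\xi|\asymp2^j$. By (9), $\|w\|_{H^q}\lesssim2^{j(q-s)}$ for $0\le q\le s$. All derivatives of $b_j(2^{-j}\cdot)$ are bounded uniformly in $j$, so rescaling gives
$$\|b_jw\|_{H^q}\lesssim\|w\|_{H^q}+2^{jq}\|w\|_{L^2}\lesssim2^{j(q-s)}.$$
Taking $q=s-1,s$ and using $H^s\subset C^1$ completes (8). Finally, both forms are bounded bilinear functions of $\psi\in H^r$ and of $B$, normed as in (9). This gives the continuity. ∎

### H. Loss of regularity

Eigenvalues $\mu_1,\dots,\mu_n$ are *nonresonant* if $\mu_i\ne\sum_jm_j\mu_j$ for all $i$ and all nonnegative integers $m_j$ with $\sum_jm_j\ge2$. By Sternberg's theorem [15], a smooth field in $\mathcal F_{st}$ with nonresonant eigenvalues is smoothly conjugate to its linear part near $0$.

**Lemma 5** (Necessary inequalities). *Let $(f,\omega)\in\mathcal A^{s,r}$ be smooth on $J$, and let $Df(0)$ have simple nonresonant eigenvalues. If $\mathcal G$ is bounded in $H^\sigma(\Omega)$ on a neighborhood of $(f,\omega)$, then*
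$$\Gamma_r(\nu)\le0\quad\text{and}\quad\Gamma_s(\nu)\le\lambda_2\qquad\text{for all }\nu>\lambda_2.$$

*Proof.* A fixed smooth change of coordinates alters local Sobolev norms by bounded factors. We may therefore assume that $\Omega$ contains the ball of radius $3$ about $0$ and that $f(x)=Ax$ on this ball. Here $A=-\Lambda+S$, with $S$ skew-symmetric and commuting with $\Lambda$.

**Step 1: flow coordinates.** Let $\Pi$ be the orthogonal projection onto $\ker(\Lambda-\lambda_2)$. The half-cylinder $\Sigma=\{|\Pi x|=1,\ x_2>0\}$ has coordinates $z=(x_i)_{i\ne2}$. Let $\Xi(\theta,z)$ be the image under $e^{\theta A}$ of the point of $\Sigma$ with coordinates $z$.

Since $|\Pi e^{\theta A}x|=e^{-\lambda_2\theta}|\Pi x|$, the map $\Xi$ is a diffeomorphism from $\mathbb R\times\Sigma$ onto its image. Fix a small cube $Q=(-c,c)^n$ whose closure it maps into $\{1/2<|x|<2\}$. Choose $h\in C_c^\infty(-c,c)$ with $h\ge0$, $h(0)>0$, and $\int h=1$.

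For large $t$, set
$$\rho=e^{-\nu t},\qquad\delta=e^{-\lambda_2t},\qquad w_i=\rho e^{\lambda_it},\qquad O_t=\delta e^{tS},\qquad T_t=e^{-t(\Lambda-\lambda_2)}.$$
Note that $w_1\le w_2=\rho/\delta\to0$. The map $O_t$ is a similarity, $T_t$ preserves $\Sigma$, and
$$e^{tA}\,\Xi(\theta,z)=O_t\,\Xi(\theta,T_tz). \tag{10}$$

**Step 2: a source in a thin tube.** Define
$$u(O_t\Xi(\theta,z))=h(\theta)\prod_{i\ne2}h(z_i/w_2),$$
and put $u=0$ elsewhere. Its support lies where $|x|\asymp\delta$ and has volume $\lesssim\delta\rho^{n-1}$. Also $|D^mu|\lesssim\rho^{-m}$. By interpolation between integer orders,
$$\|u\|_{H^q}\lesssim N_q:=\rho^{-q}(\delta\rho^{n-1})^{1/2}=\rho^{n/2-q}w_2^{-1/2}.$$
For $(\theta,z)\in Q$ and $t>2c$, formula (10) gives
$$R_fu(\Xi(\theta,z))=\prod_{i\ne2}h(z_i/w_i).$$
Multiply this by a fixed product cutoff supported in $Q$ and equal to $1$ near $0$. Plancherel's theorem with the weight $|\xi_1|^\sigma$, where $\xi_1$ is dual to $z_1$, yields
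$$\|R_fu\|_{H^\sigma}\gtrsim w_1^{-\sigma}\prod_{i\ne2}\min\{1,w_i\}^{1/2}=N_q\,e^{\Gamma_q(\nu)t}. \tag{11}$$

**Step 3: perturbing $\omega$.** For a small fixed $\eta>0$, the pairs $(f,\omega+\eta u/N_r)$ lie in the given neighborhood for all large $t$. Their Lyapunov functions are $V_{f,\omega}+\eta R_fu/N_r$. Boundedness and (11) force $\Gamma_r(\nu)\le0$.

**Step 4: perturbing $f$.** We change the speed along trajectories. Put
$$a=\eta\delta/N_s,\qquad v=au/\omega,\qquad g=f/(1+v).$$
Since $s-n/2>1$ and $\rho\le\delta\le1$, we have $a\le\eta\delta^2$. On the support of $u$, we have $|D^mf|\lesssim\delta^{1-m}$ and $|D^m(1/\omega)|\lesssim\delta^{-2-m}$. Hence
$$|D^mv|\lesssim a\delta^{-2}\rho^{-m},\qquad|D^m(g-f)|\lesssim a\delta^{-1}\rho^{-m}.$$
It follows that $\|g-f\|_{H^s}\lesssim a\delta^{-1}N_s=\eta$. So $(g,\omega)$ lies in the given neighborhood if $\eta$ is small.

Now $\nabla V_{g,\omega}\cdot f=-(1+v)\omega=-\omega-au$, and (1) gives $V_{g,\omega}=V_{f,\omega}+aR_fu$. By (11), $\delta e^{\Gamma_s(\nu)t}$ stays bounded as $t\to\infty$. Thus $\Gamma_s(\nu)\le\lambda_2$. ∎

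### I. Proof of Theorem 2

*Part (a).* Apply Lemma 1 with $\epsilon=\lambda_1/2$. Near $(f,\omega)$, we may differentiate (1) to get
$$\nabla V_{g,\psi}(x)=\int_0^\infty D\phi_t(x)^T\,\nabla\psi(\phi_t(x))\,dt, \tag{12}$$
because the integrand is bounded by $Ce^{-\lambda_1t}|x|$.

Let $(g,\psi)\to(f,\omega)$ with $t$ fixed. Then $D\phi_t$ converges uniformly. The functions $\nabla\psi\circ\phi_t$ converge in $C^1(J)$ and vanish at $0$. Hence the integrand divided by $|x|$ converges uniformly on $J\setminus\{0\}$. Dominated convergence gives $\|V_{g,\psi}-V_{f,\omega}\|_*\to0$.

Next, $W=V_{g,\psi}-V_{f,\omega}$ satisfies
$$\nabla W\cdot g=-(\psi-\omega)-\nabla V_{f,\omega}\cdot(g-f).$$
The right side is at most $C(\|g-f\|_{C^1}+\|\psi-\omega\|_{C^2})|x|^2$ in absolute value. The stated bound follows from (1) and (4).

*Part (b).* By (a), we may assume $\sigma>1$, and it suffices to show that $dV_{g,\psi}$ belongs to $H^{\sigma-1}$ and depends continuously on $(g,\psi)$ there. Condition (3) gives
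$$\kappa:=\min\{-\gamma_r,\ \lambda_1+\lambda_2-\beta\}>0,\qquad\gamma_s-\lambda_2\le-\kappa.$$
Define $t_j$ by $e^{\lambda_2t_j}=2^j$. We have $\psi=\sum_j\psi_j$ in $C^2(J)$ and $\|d\psi_j\|_\infty\lesssim2^{-j}$. The tail $\psi^{>j}=\sum_{i>j}\psi_i$ equals $(1-P_j)\psi$ minus its first-order Taylor polynomial. Therefore
$$\|\psi^{>j}\|_{H^r(\Omega)}\lesssim1,\qquad\|d\psi^{>j}\|_\infty\lesssim2^{-j}.$$

Let $\iota_g$ denote contraction with $g$. Cartan's formula, which for $C^1$ data follows from the chain rule and $g\circ\phi_t=D\phi_t\,g$, gives
$$\frac d{dt}\phi_t^*\alpha_j=\phi_t^*d\psi_j+\iota_g\,\phi_t^*d\alpha_j.$$
The expansion $dV_{g,\psi}=\sum_j\int_0^\infty\phi_t^*d\psi_j\,dt$ converges absolutely in the uniform norm. In its $j$th term, apply Cartan's formula on $[t_j,\infty)$, noting that $\phi_t^*\alpha_j\to0$ by (4). Regrouping the integrals over $[0,t_j]$, we obtain $dV_{g,\psi}=\sum_{j\ge0}Z_j$, where
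$$Z_j=\int_{t_j}^{t_{j+1}}\phi_t^*d\psi^{>j}\,dt-\phi_{t_j}^*\alpha_j-\iota_g\int_{t_j}^\infty\phi_t^*d\alpha_j\,dt.$$

Apply (7) with $q=r$ to the terms containing $\psi^{>j}$ or $\alpha_j'$, and with $q=s$ to those containing $\alpha_j''$. By (8), uniformly in $j$,
$$
\begin{aligned}
\|\phi_t^*d\psi^{>j}\|_{H^{\sigma-1}}&\preceq2^{-j}e^{(\beta-\lambda_1)t}+e^{\gamma_rt}&&(t_j\le t\le t_{j+1}),\\
\|\phi_t^*\alpha_j\|_{H^{\sigma-1}}&\preceq2^{-j}e^{(\beta-\lambda_1)t}+e^{\gamma_rt}+2^{-j}e^{\gamma_st}&&(t=t_j),\\
\|\phi_t^*d\alpha_j\|_{H^{\sigma-1}}&\preceq e^{-\lambda_2t}\big(e^{(\beta-\lambda_1)t}+2^je^{\gamma_rt}+e^{\gamma_st}\big)&&(t\ge t_j).
\end{aligned}
$$
By the choice of $t_j$, each right side is $\lesssim e^{-\kappa t}$. On one neighborhood of $(f,\omega)$, all the left sides are therefore $\lesssim e^{-\kappa t/2}$. Since $\iota_g$ is bounded on $H^{\sigma-1}$ by (S1),
$$\|Z_j\|_{H^{\sigma-1}}\lesssim e^{-\kappa t_j/2}.$$

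By (S3) and Lemma 4, each pullback above is continuous in $(g,\psi,t)$ with values in the algebra $H^{\min\{s,r\}-1}\subset H^{\sigma-1}$. By dominated convergence, each $Z_j$ is continuous in $(g,\psi)$. The series converges uniformly on the neighborhood, which proves (b).

*Part (c).* Suppose that (3) fails. By the properties listed after (2), there is $\nu\ge\lambda_2$ with $\Gamma_r(\nu)\ge0$ or $\Gamma_s(\nu)\ge\lambda_2$.

Replace $f$ by $f+\eta x$ and $\nu$ by $\nu-\eta$, with $\eta>0$ small. This lowers every $\lambda_i$ by $\eta$ and raises the value of $\Gamma_q$ by $\eta(q-n/2)>0$. The inequality becomes strict, and it stays strict after a small increase of $\nu$. The decay rates depend continuously on the field. Hence any neighborhood of $(f,\omega)$ contains a nonempty open set $\mathcal O$ in which every pair violates the conclusion of Lemma 5.

Pairs satisfying the smoothness and spectral assumptions of Lemma 5 are dense in $\mathcal O$. To see this, approximate by smooth pairs and perturb the linear part to make its eigenvalues simple. Then add a small multiple of $x$ to the field. Each possible resonance excludes only one such multiple, and there are countably many of them.

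Consequently, each set $\{(g,\psi)\in\mathcal O:\|V_{g,\psi}\|_{H^\sigma}\le N\}$, $N\in\mathbb N$, has empty interior. It is closed in $\mathcal O$ by (a) and weak compactness in $H^\sigma$. By Baire's theorem, these sets do not cover $\mathcal O$. ∎

### J. Proofs of the corollaries

*Proof of Corollary 1.* Take $\sigma=\sigma_0$, and note that $2<\sigma_0\le\min\{s,r\}$. For $\nu\ge\lambda_1$,
$$
\begin{aligned}
\Gamma_r(\nu)&\le\nu\big(\sigma-r+\tfrac{n-1}2\big)-\big(\sigma-\tfrac12\big)\lambda_1<0,\\
\Gamma_s(\nu)&\le\nu\big(\sigma-s+\tfrac{n-2}2\big)-\sigma\lambda_1+\tfrac{\lambda_1+\lambda_2}2<\lambda_2.
\end{aligned}
$$
So (3) holds for every system.

Conversely, take $f=-\Lambda x$ and $\omega=|x|^2$. The rates $(1,N,\dots,N)$ give
$$\Gamma_r(N)=N\big(\sigma-r+\tfrac{n-1}2\big)+O(1).$$
For $n\ge3$, the rates $(1,1,N,\dots,N)$ give
$$\Gamma_s(N)=N\big(\sigma-s+\tfrac{n-2}2\big)+O(1).$$
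If $\sigma>\sigma_0$, then either one of these choices violates (3) for large $N$, or $n=2$ and $\sigma>s$. In both cases Theorem 2(c) applies. ∎

*Proof of Corollary 2.* Part (i) follows from Theorem 1, Theorem 2(b), and Corollary 1.

For (ii), dominated convergence in (12) gives
$$\nabla V_{f,\omega}(x)=Mx+o(|x|),\qquad M=\int_0^\infty e^{tDf(0)^T}\nabla^2\omega(0)\,e^{tDf(0)}\,dt.$$
Cut off $V_{f,\omega}-\frac12x^TMx$ near the origin and then mollify. This shows that $V_{f,\omega}$ is a $\|\cdot\|_*$ limit of smooth functions whose value and gradient vanish at $0$.

Fix $\eta>0$. Theorem 2(a) and a finite partition of unity on $\mathcal K$ give a continuous map $\mathcal T$ from $\mathcal K$ to a finite-dimensional space of such smooth functions, with $\|\mathcal T-\mathcal G\|_*\le\eta$ on $\mathcal K$. Apply Theorem 1 to $\mathcal T$ with an output order greater than $n/2+2$. The resulting FNO approximates $\mathcal T$ in $C^2(J)$, so we can arrange that $\|\hat V-V_{f,\omega}\|_*\le2\eta$.

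By compactness, $|x|\,|f(x)|\le C\omega(x)$ on $J$, uniformly on $\mathcal K$. Taking $2C\eta\le\varepsilon$ proves the first inequality. The second follows from (1). ∎

## IV. Examples

### A. Planar systems

For $n=2$, the last condition in (3) follows from $\sigma\le s$. With $\varrho=\lambda_2/\lambda_1$, the criterion becomes
$$\sigma\le\min\{s,r\},\qquad\sigma(\varrho-1)<r\varrho-\tfrac12(\varrho+1).$$
Thus $\mathcal G:H^r\times H^r\to H^r$ is continuous near $(f,\omega)$ exactly when $\varrho<2r-1$. Equivalently,
$$\frac{(\operatorname{tr}Df(0))^2}{\det Df(0)}<\frac{4r^2}{2r-1}.$$

For the Duffing and Van der Pol parameters sampled in [14], the left side is at most $1$, so no derivative is lost. For the pendulum $\ddot\theta=-c\dot\theta-(c/l)\sin\theta$, it equals $cl$, which ranges up to $1000$ in [14]. For instance, $c=1$ and $l=12.1$ give $\varrho=10$. There, continuity from $H^4\times H^4$ to $H^\sigma$ holds exactly for $\sigma<23/6$. This loss concerns Sobolev neighborhoods of the system and does not assert that the sampled Lyapunov functions are themselves irregular.

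### B. The role of the second decay rate

Let $n=3$, $s=\sigma=3$, and $r\ge4$, with decay rates $(1,2,N)$, $N\ge2$. Then $\gamma_r<0$ and $\gamma_s=(N-3)/2$. The operator is continuous into $H^3$ exactly when $N<7$, however large $r$ is.

## V. Conclusion

We have determined the Sobolev orders for which the Lyapunov solution operator is continuous at any exponentially stable system. In the worst case, the operator loses exactly $(n-2)/2$ derivatives relative to the vector field and $(n-1)/2$ relative to the dissipation function. It is always continuous in a weighted $C^1$ norm, and this suffices for one FNO to certify a compact family of systems. The approximation statements are qualitative, and bounding the size of such an FNO is a natural next problem.
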